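# A Short Proof of the Limit Distribution of Convex-Hull Estimators of Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A concave function $g$ on $[0,1]^p$ is estimated by the roof of the convex hull of $n$ i.i.d. observations lying under its graph. Fix an interior point near which $g$ is twice continuously differentiable and strictly concave, and suppose that the sampling density is positive and continuous at the corresponding boundary point. A theorem of Jeong and Park states that the error at this point, multiplied by $n^{2/(p+2)}$, has the same limit distribution as the height of the hull of a uniform sample under a paraboloid. We give a short proof for all $p\ge1$. We write down the density of the facet that lies over the point, take its pointwise limit, and check that the limit integrates to one. No localization of the random hull and no point process theory are needed. The limit law is obtained explicitly, and when the Hessian is nonsingular the convergence holds in total variation.

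*Key words and phrases.* Convex hull, frontier function, data envelopment analysis, random simplex, Scheffé's lemma.

*AMS subject classifications.* Primary 62G05; secondary 62E20, 60D05.

## 1 Introduction

Suppose that we observe independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ with a common density $f$ on
$$G=\{(x,y)\in[0,1]^p\times\mathbb R:\ 0\le y\le g(x)\},$$
where the *boundary* $g\ge0$ is concave and unknown. The *convex-hull estimator* $\hat g_{\rm conv}$ is the least nonnegative concave function on the cube that majorizes the data. In econometrics $g$ is a production frontier, and the monotone version of $\hat g_{\rm conv}$ is the estimator of data envelopment analysis (DEA), which goes back to Farrell (1957) and Charnes, Cooper and Rhodes (1978).

For smooth $g$, Kneip, Park and Simar (1998) obtained the pointwise rate $n^{-2/(p+2)}$, and Gijbels, Mammen, Park and Simar (1999) found the limit distribution when $p=1$. The general case is Theorem 1 of Jeong and Park (2004), published as Jeong and Park (2006). It says that, under conditions (A1)–(A3) below, the rescaled error at an interior point has the same limit distribution as the height $Z_{\rm conv}(0)$ of the hull of a uniform sample under a paraboloid. Multiple outputs were treated by Jeong (2004) and by Kneip, Simar and Wilson (2008). Park, Jeong and Simar (2010) reduced the problem for conical hulls to the theorem of Jeong and Park. For Poisson samples in a ball, Calka, Schreiber and Yukich (2013) proved a functional limit theorem.

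The proofs we know for general $p$ rest on localization: one shows that, with high probability, distant observations do not affect the hull at the given point. Jeong and Park then discard the observations between the boundary and the paraboloid, condition on the number of observations in a window, compare two conditional distributions, and finally let the window grow.

The purpose of this paper is to prove their theorem without any of these steps. The estimator at a point is read off from one facet, spanned by $p+1$ observations. The density of these observations is given by an exact formula, which has an evident pointwise limit after rescaling. Such a limit gives only lower bounds for probabilities. But one change of variables shows that the limit has total mass one, and then the lower bounds are sharp. In particular, tightness and the rate of convergence follow from the argument and need not be proved first. The same change of variables identifies the limit law. Apart from calculus and elementary facts about convexity and weak convergence, the only tool is dominated convergence.

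The ingredients have earlier sources. The rescaling is that of Jeong and Park. Counting facets through the probability that a cap is empty is due to Rényi and Sulanke (1963) and Efron (1965). Summing over the bases of a linear programme is also familiar in regression; see Koenker and Bassett (1978) and Smith (1994). The passage from densities to distributions is the argument of Scheffé (1947), which Kabluchko, Temesvari and Thäle (2021) applied to other random cones and polytopes. Finally, the factorization in our Lemma 1 is in substance the case $\beta=0$, $\nu=1$ of the description of weighted cells of the $\beta$-Delaunay tessellation by Gusakova, Kabluchko and Thäle (2022, Theorem 4.5). We do not claim that law as new, and we derive it directly. Our contribution is the observation that its normalization, which is only the second moment of a determinant, can replace the whole localization argument.

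Section 2 contains the proof, with definitions in Subsection 2.1 and the limit theorem in Subsection 2.2. Section 3, which is not needed for the proof, gives the mean of the limit law and its use in inference.

## 2 Main results

**2.1. Definitions and basic properties.** We make the following standing assumption.

ASSUMPTION (A1). The function $g\ge0$ is concave on $[0,1]^p$, and $f$ vanishes outside $G$. □

Let $\hat G_{\rm conv}$ be the convex hull of the observations and the base $[0,1]^p\times\{0\}$. The two estimators are
$$\hat g_{\rm conv}(x)=\sup\{y:(x,y)\in\hat G_{\rm conv}\},\qquad 
\hat g_{\rm dea}(x)=\sup\{\hat g_{\rm conv}(x'):\ 0\le x'\le x\},$$
with inequalities between vectors taken componentwise. Since $G$ is convex, $\hat g_{\rm conv}\le g$.

For $u=(u_1,\dots,u_{p+1})$ with $u_i\in\mathbb R^p$, let $S(u)$ be the interior of the convex hull of the $u_i$. Let $D(u)$ be the absolute value of the determinant with rows $(1,u_i^T)$, so that $S(u)$ has volume $D(u)/p!$.

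Consider now $n$ points $z_i=(u_i,v_i)\in\mathbb R^p\times\mathbb R$. We call a set $I$ of $p+1$ indices a *basis* if

* the origin is interior to the simplex with vertices $u_i$, $i\in I$, and
* $v_j<\ell_I(u_j)$ for all $j\notin I$, where $\ell_I$ is the affine function with $\ell_I(u_i)=v_i$ for $i\in I$.

PROPOSITION 1. *There is at most one basis. If $I$ is a basis, then $(0,\ell_I(0))$ is the highest point over the origin in the convex hull of $z_1,\dots,z_n$.*

PROOF. Write $0=\sum_{i\in I}\xi_iu_i$ with positive weights summing to one. Then $(0,\ell_I(0))=\sum_{i\in I}\xi_iz_i$ belongs to the hull, and no point of the hull is above the graph of $\ell_I$. If $J\ne I$ were another basis, then
$$\ell_I(0)=\sum_{i\in I}\xi_iv_i<\sum_{i\in I}\xi_i\ell_J(u_i)=\ell_J(0).$$
Exchanging $I$ and $J$ gives a contradiction. □

**2.2. Large sample approximation.** Fix $x_0\in(0,1)^p$. We need two local conditions.

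ASSUMPTION (A2). The restriction of $f$ to $G$ is continuous at $(x_0,g(x_0))$, and $f_0=f(x_0,g(x_0))>0$. □

ASSUMPTION (A3). Near $x_0$, the function $g$ is twice continuously differentiable and strictly concave. □

These are the conditions of Jeong and Park, except that they impose (A2) on a whole neighborhood. Put
$$H=-\tfrac12\nabla^2g(x_0),\qquad \kappa=(\det H/f_0^2)^{1/(p+2)},\qquad \epsilon=n^{-1/(p+2)} .$$
Their approximating variable $Z_{\rm conv}(0)$ is the height over the origin of the convex hull of $n$ independent uniform points in
$$\mathcal B_\kappa=\Big\{(u,v):\ u\in\Big[-\frac{\sqrt\kappa}{2\epsilon},\frac{\sqrt\kappa}{2\epsilon}\Big]^p,\ \ -|u|^2-\frac{\kappa}{\epsilon^2}\le v\le-|u|^2\Big\}.$$
The height is $-\infty$ if the hull has no point over the origin. Jeong and Park take $H$ to be positive definite. Strict concavity does not quite force this, so we also allow $\kappa=0$. In that case $\mathcal B_\kappa$ is a single point and $Z_{\rm conv}(0)=0$.

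We first describe the limit. Let $B$ be the open unit ball of $\mathbb R^p$ and $\omega$ its volume. Since $\int_B|u|^2du=p\omega/(p+2)$, we have
$$\tau:=\int_B(1-|u|^2)\,du=\frac{2\omega}{p+2}.$$
Draw $a=(a_1,\dots,a_{p+1})\in B^{p+1}$ with density proportional to $D(a)^2$, and then draw $U$ uniformly from $S(a)$. Independently, let $V$ have the gamma density $t^pe^{-t}/p!$. Define
$$W=(V/\tau)^{2/(p+2)}\,(1-|U|^2). \tag{2.1}$$

Let $\mathcal T$ be the set of tuples $z=(z_1,\dots,z_{p+1})$, $z_i=(u_i,v_i)$, such that $0\in S(u_1,\dots,u_{p+1})$ and $v_i<-|u_i|^2$ for every $i$. For $z\in\mathcal T$, let $\ell_z$ be the affine function whose graph passes through the $z_i$. Completing the square, write
$$-|u|^2-\ell_z(u)=r^2-|u-c|^2\qquad(u\in\mathbb R^p), \tag{2.2}$$
where $c\in\mathbb R^p$ and $r>0$; note that the left side is positive at $u_1$. The cap above this plane and below the paraboloid $v=-|u|^2$ has volume $\tau r^{p+2}$. For $\lambda>0$, define
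$$q(z)=\frac{\lambda^{p+1}}{(p+1)!}\exp(-\lambda\tau r^{p+2}),\qquad z\in\mathcal T .$$

LEMMA 1. *The function $q$ is a probability density on $\mathcal T$. Under $q$, the variable $\ell_z(0)$ has the law of $-\lambda^{-2/(p+2)}W$.*

PROOF. By (2.2), $v_i=(|c|^2-r^2)-2c^Tu_i$. For fixed $u_1,\dots,u_{p+1}$, the map from intercept and slope to $(v_1,\dots,v_{p+1})$ has Jacobian $D(u)$. The map from $(r,c)$ to intercept and slope has Jacobian $2^{p+1}r$. Hence $dz=2^{p+1}rD(u)\,dr\,dc\,du$.

Next substitute $u_i=c+ra_i$ and $c=-rw$. The conditions defining $\mathcal T$ become $a\in B^{p+1}$ and $w\in S(a)$. Also $D(u)=r^pD(a)$ and $dc\,du=r^{p(p+2)}dw\,da$, so that
$$dz=2^{p+1}r^{(p+1)(p+2)-1}D(a)\,dr\,da\,dw .$$
With $t=\lambda\tau r^{p+2}$ and $2/\tau=(p+2)/\omega$, this gives
$$q(z)\,dz=\frac{t^pe^{-t}}{p!}\,dt\ \cdot\ \frac{(p+2)^pD(a)^2}{(p+1)!\,\omega^{p+1}}\,da\ \cdot\ \frac{p!}{D(a)}\,dw . \tag{2.3}$$
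The first factor is the law of $V$, and the third is the uniform law on $S(a)$.

The middle factor also has mass one. Indeed, the matrix of integrals over $B$ of the pairwise products of $1$ and the $p$ coordinate functions is
$$M=\omega\,{\rm diag}\Big(1,\frac1{p+2},\dots,\frac1{p+2}\Big).$$
Expanding $D(a)^2$ over pairs of permutations and integrating term by term yields
$$\int_{B^{p+1}}D(a)^2da=(p+1)!\det M=(p+1)!\,\omega^{p+1}(p+2)^{-p}.$$
Thus (2.3) is the joint law of $(V,a,U)$. Finally, $\ell_z(0)=|c|^2-r^2=-r^2(1-|w|^2)$. □

The next lemma will apply both to the data and to the sample from $\mathcal B_\kappa$. We identify an affine function with its coefficient vector in $\mathbb R^{p+1}$.

LEMMA 2. *For each $n$, draw $n$ independent points from a density $f_n$ on $\mathbb R^p\times\mathbb R$. Suppose that, for some $\lambda>0$,*

*(a) $f_n$ vanishes above the graph of a concave function $g_n:\mathbb R^p\to[-\infty,\infty)$, and $g_n(u)\to-|u|^2$ uniformly on bounded sets;*

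*(b) $nf_n(u,v)\to\lambda$ whenever $v<-|u|^2$, and $\limsup_n\sup_Knf_n<\infty$ for each bounded set $K$.*

*Then the sample has a basis with probability tending to one, and the affine function $\hat\ell_n$ of this basis converges in total variation to $\ell_z$, where $z$ has density $q$.*

PROOF. For $z\in\mathcal T$, let $\pi_n(z)$ be the probability that a sample point falls on or above the graph of $\ell_z$. Put
$$q_n(z)=\binom n{p+1}\{1-\pi_n(z)\}^{n-p-1}\prod_{i=1}^{p+1}f_n(z_i).$$
By Proposition 1, the $\binom n{p+1}$ events "$I$ is a basis" are disjoint. Therefore, for each Borel set $A$ of affine functions,
$$P(\text{a basis exists and }\hat\ell_n\in A)\ \ge\ \int_{\{z\in\mathcal T:\ \ell_z\in A\}}q_n(z)\,dz. \tag{2.4}$$

Fix $z\in\mathcal T$. By (a) and (2.2), for large $n$ the concave function $g_n-\ell_z$ is positive at $c$ and negative on the sphere $|u-c|=2r$. It is then negative outside the sphere as well. So the caps $\{\ell_z(u)\le v\le g_n(u)\}$ eventually stay in one bounded set. Moreover, $nf_n$ tends to $\lambda$ below the paraboloid and to $0$ above it. Bounded convergence gives $n\pi_n(z)\to\lambda\tau r^{p+2}$, and hence $q_n(z)\to q(z)$.

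Since $0\le(q-q_n)^+\le q$, dominated convergence shows that $\eta_n=\int_{\mathcal T}(q-q_n)^+\to0$. By (2.4),
$$P(\text{a basis exists and }\hat\ell_n\in A)\ \ge\ \int_{\{\ell_z\in A\}}q-\eta_n\qquad\text{for every }A .$$
Now use $\int_{\mathcal T}q=1$. Taking $A$ to be the whole space shows that a basis exists with probability at least $1-\eta_n$. Replacing $A$ by its complement shows that the left side is also at most $\int_{\{\ell_z\in A\}}q+\eta_n$. □

The theorem of Jeong and Park now follows by checking (a) and (b) for each of the two samples.

THEOREM 1. *Let $x_0\in(0,1)^p$ and assume (A1)–(A3). Then $n^{2/(p+2)}\{\hat g_{\rm conv}(x_0)-g(x_0)\}$ and $Z_{\rm conv}(0)$ have the same limit distribution, namely that of $-\kappa W$. If $\kappa>0$, both converge in total variation.*

PROOF. Suppose first that $\kappa>0$, and put $\lambda=f_0(\det H)^{-1/2}$, so that $\lambda^{-2/(p+2)}=\kappa$. The set $\mathcal B_\kappa$ has volume $n/\lambda$ and increases to the whole region under the paraboloid. So the uniform density on it satisfies (a) and (b) with $g_n(u)=-|u|^2$. Proposition 1 and the two lemmas give the assertion for $Z_{\rm conv}(0)$.

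For the data, let $T$ be the tangent affine function of $g$ at $x_0$. Concavity, together with strict concavity near $x_0$, gives $g(x_0)>0$ and $T(x)>g(x)\ge0$ for $x\ne x_0$. Thus $T$ has a positive minimum on the cube. Introduce coordinates $(u,v)$ by
$$x=x_0+\epsilon H^{-1/2}u,\qquad y=T(x)+\epsilon^2v .$$
The density and the boundary become
$$f_n(u,v)=n^{-1}(\det H)^{-1/2}f(x,y),\qquad g_n(u)=\epsilon^{-2}\{g(x)-T(x)\},$$
with $g_n=-\infty$ when $x$ is outside the cube. Condition (a) follows from (A1) and Taylor's formula. Bounded sets in the new coordinates shrink to the point $(x_0,g(x_0))$ in the old ones, and $v<-|u|^2$ implies $(x,y)\in G$ for large $n$. So (b) follows from (A2).

By Lemma 2, a basis exists with probability tending to one, and the coefficients of $\hat\ell_n(u)=\alpha_n+\beta_n^Tu$ are $O_p(1)$. In the original coordinates its plane is the graph of
$$\hat T_n(x)=T(x)+\epsilon^2\alpha_n+\epsilon\,\beta_n^TH^{1/2}(x-x_0). \tag{2.5}$$
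With probability tending to one, $\hat T_n$ is positive on the cube, so that adding the base to the hull adds no point above this plane. On that event Proposition 1 gives
$$\hat g_{\rm conv}(x_0)=\hat T_n(x_0)=g(x_0)+\epsilon^2\hat\ell_n(0).$$
Lemmas 1 and 2 complete the proof for $\kappa>0$.

If $\kappa=0$, we must show that the rescaled error tends to zero in probability. For $\delta>0$, lower each $Y_i$ by $\delta|X_i-x_0|^2$. This leaves $T$ and $f_0$ unchanged and replaces $H$ by $H+\delta I$, so (a) and (b) hold as before. The height $R_n$ over $x_0$ of the hull of the lowered points therefore satisfies
$$\epsilon^{-2}\{R_n-g(x_0)\}\xrightarrow{d}-\kappa_\delta W,\qquad \kappa_\delta=\{\det(H+\delta I)/f_0^2\}^{1/(p+2)}.$$
Since $R_n\le\hat g_{\rm conv}(x_0)\le g(x_0)$ and $\kappa_\delta\to0$ as $\delta\to0$, the assertion follows. □

Formula (2.5) also gives the corresponding result for the DEA estimator.

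COROLLARY 1. *Assume (A1)–(A3), and suppose that $g$ is nondecreasing in each coordinate near $x_0$. Then Theorem 1 holds with $\hat g_{\rm dea}$ in place of $\hat g_{\rm conv}$.*

PROOF. Monotonicity and strict concavity make all slopes of $T$ positive. If $\kappa>0$, then with probability tending to one $\hat T_n$ is positive on the cube and has positive slopes. On that event, for $0\le x\le x_0$,
$$\hat g_{\rm conv}(x)\le\hat T_n(x)\le\hat T_n(x_0)=\hat g_{\rm conv}(x_0),$$
so the two estimators agree at $x_0$. If $\kappa=0$, use $\hat g_{\rm conv}(x_0)\le\hat g_{\rm dea}(x_0)\le\sup_{x\le x_0}T(x)=g(x_0)$. □

REMARK 1. The proof also covers data from a Poisson process with intensity $nf$. Averaging over the sample size replaces $\binom n{p+1}(1-\pi_n)^{n-p-1}$ in $q_n$ by $n^{p+1}e^{-n\pi_n}/(p+1)!$, and $q_n$ has the same limit.

REMARK 2. The localization that we avoid needs some care. The proof of Lemma 2 in the working paper of Jeong and Park (2004) asserts that the roof at the origin is determined by the observations in $[-c,c]^{p+1}$ as soon as each of $2^p$ boxes, one over each orthant, is occupied. This implication fails as stated. Take $p=1$, $c=4$ and the boundary $-u^2$. The points $(-0.1,-3)$ and $(0.1,-1)$ occupy both boxes and give height $-2$, but the outside point $(-3,-10)$ raises the height to $-40/31$.

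## 3 Applications in Practice

**3.1. The mean of the limit.** The law of $W$ depends only on $p$, and its mean has a closed form. Up to normalization, it is the constant that governs the expected volume missed by a random polytope in a ball (Wieacker, 1978).

PROPOSITION 2. *For every $p\ge1$,*
$$EW=\Big(\frac{p+2}{2\omega}\Big)^{2/(p+2)}\ \frac{\Gamma\big(p+1+\frac2{p+2}\big)}{p!}\ \frac{p^2+3p+4}{(p+1)(p+4)} .$$

PROOF. The first two factors equal $E(V/\tau)^{2/(p+2)}$, so it remains to compute $E|U|^2$. The barycentric coordinates of $U$ are uniformly distributed on the standard simplex, which gives
$$(p+1)(p+2)\,E|U|^2=2E\sum_i|a_i|^2+E\sum_{i\ne j}a_i^Ta_j .$$
Let $\mu$ be the uniform law on $B$. The function $1$ and the coordinate functions multiplied by $\sqrt{p+2}$ are orthonormal in $L^2(\mu)$, with kernel $K(s,t)=1+(p+2)s^Tt$. Expand $D(a)^2$ and integrate out the remaining points. This shows that, relative to $\mu$ and $\mu\otimes\mu$, the variables $a_1$ and $(a_1,a_2)$ have densities
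$$\frac{K(s,s)}{p+1}\qquad\text{and}\qquad\frac{K(s,s)K(t,t)-K(s,t)^2}{p(p+1)} .$$
Use $\int|s|^kd\mu=p/(p+k)$, $\iint(s^Tt)^2d\mu\,d\mu=p/(p+2)^2$, and the symmetry of $\mu$ to obtain
$$E\sum_i|a_i|^2=\frac p{p+2}+\frac{p(p+2)}{p+4},\qquad E\sum_{i\ne j}a_i^Ta_j=-\frac{2p}{p+2}.$$
Hence $E|U|^2=2p/\{(p+1)(p+4)\}$, and $1-E|U|^2$ is the third factor. □

**3.2. Bias correction and confidence interval.** Assume (A1)–(A3) with $\kappa>0$, and let $\hat\kappa$ be any consistent estimator of $\kappa$. Theorem 1 and Slutsky's lemma show that
$$\hat g_{\rm conv}(x_0)+n^{-2/(p+2)}\hat\kappa\,EW$$
has a rescaled error whose limit distribution has mean zero. If $w_\alpha$ denotes the $\alpha$-quantile of the continuous law (2.1), then
$$\big[\hat g_{\rm conv}(x_0)+n^{-2/(p+2)}\hat\kappa\,w_{\alpha/2},\ \ \hat g_{\rm conv}(x_0)+n^{-2/(p+2)}\hat\kappa\,w_{1-\alpha/2}\big]$$
covers $g(x_0)$ with probability tending to $1-\alpha$. The quantiles need to be tabulated only once for each $p$, and this requires no convex hulls.

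**3.3. Numerical comparison.** The constants can be checked against the simulations of Jeong and Park (2004, Table 1). There $p=2$, the inputs are uniform on the square, $g(x)=x_1^{0.3}x_2^{0.2}$ and $f(x,y)=3y^2/g(x)^3$. At $x_0=(s,s)$ one finds $\kappa=(1200s^2)^{-1/4}$, while Proposition 2 gives $EW=35\sqrt2/48$. Table 1 compares the rescaled mean of the limit law with their Monte Carlo biases. This is an illustration only, since we have not proved convergence of moments.

Table 1: *The value $-n^{-1/2}\kappa\,EW$ and the simulated bias of $\hat g_{\rm conv}(s,s)$, both multiplied by $10^2$.*

| $s$ | Formula, $n=400$ | Simulated, $n=400$ | Formula, $n=1000$ | Simulated, $n=1000$ |
|---|---|---|---|---|
| 0.3 | −1.60 | −1.71 | −1.01 | −1.03 |
| 0.5 | −1.24 | −1.28 | −0.78 | −0.77 |
| 0.7 | −1.05 | −1.08 | −0.66 | −0.69 |
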